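# How many observations can be saved by keeping the signs in a distance-based test of independence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test of independence of Heller, Heller and Gorfine (HHG) averages the squares of phi coefficients computed from inter-point distances. Sarkar, Ghosh and Goswami proposed averaging the coefficients themselves and reported higher power in simulations. We determine how large the resulting saving in sample size can be. Our results concern permutation tests and distributions without tied distances, and the upper bounds require the error probabilities to be below an absolute constant. For two real variables, the saving is at most a constant factor. In arbitrary separable metric spaces, if the signed test detects the dependence with a stable sign from $n$ observations onward, then the HHG test needs $O(n^2\log^2 n)$ observations. The exponent 2 is optimal: for a real variable and a point on a circle, the HHG test can need at least a constant times $n^2/\log n$. If the sign need not be stable, no bound holds at all, even for two vectors in the plane.

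*Keywords:* Inter-point distance; permutation test; relative efficiency; sample complexity.

## 1 Introduction

Tests of independence that use only inter-point distances can be applied to data of any dimension. Well-known examples are based on distance covariance (Székely et al., 2007), ranks of distances (Heller et al., 2013) and ball covariance (Pan et al., 2020). The HHG test of Heller et al. (2013) forms a $2\times2$ table for every ordered pair of observations and adds up the chi-square statistics. Heller and Heller (2016) showed that this amounts to aggregating univariate tests, one for each centre.

Sarkar, Ghosh and Goswami, henceforth SGG, pointed out that a chi-square statistic discards the direction of the association in its table. They averaged the signed phi coefficients instead, and showed that the resulting test is consistent when the population average $g$ is nonzero. Consistency does not favour their test, because the population HHG statistic is at least $g^2$. The case for keeping the signs is that fewer observations may be needed, and SGG supported it by simulations.

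Local power and efficiency have been compared for several bivariate rank tests (Shi et al., 2022; Baringhaus and Grübel, 2026). Kim et al. (2022) gave general moment conditions for a permutation test to be powerful. We know of no earlier theoretical comparison of the sample sizes needed by the signed test and the HHG test.

We compare them distribution by distribution and find three regimes: a constant factor, a quadratic gap and an unbounded gap. Most of the work goes into showing that the gap is never much more than quadratic when the signed test identifies a direction of association. This rests on a dimension-free lower bound for the permutation fluctuations of the signed statistic. The unbounded gap comes from a mismatch between permutation variance and sampling variance. That phenomenon is known for Pearson's correlation (DiCiccio and Romano, 2017). Here it occurs for alternatives that the HHG test cannot see in the limit.

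## 2 The two tests and their sample sizes

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent with law $P$ on a product of two separable metric spaces. Write $d^X_{ij}$ and $d^Y_{ij}$ for the inter-point distances, which are Euclidean in $\mathbb R^p$. Throughout, we assume that $P$ is *tie-free*:
$$\Pr(d^X_{12}=d^X_{13})=\Pr(d^Y_{12}=d^Y_{13})=0 .$$
For Euclidean data, this holds whenever both marginals have densities.

Let $T_{ij}$ be the sample correlation, over $k\ne i,j$, between $\mathbb I(d^X_{ik}\le d^X_{ij})$ and $\mathbb I(d^Y_{ik}\le d^Y_{ij})$. It is set to zero if either indicator is constant. With "avg" denoting an average over distinct indices, the signed and HHG statistics are
$$T_n=\operatorname{avg}T_{ij},\qquad S_n=\operatorname{avg}T_{ij}^2 .$$
Let $g_{ij}$ be the population correlation of the two indicators given $Z_i,Z_j$. Put $g=Eg_{12}$ and $S=Eg_{12}^2$, so that $g^2\le S\le1$.

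Let $\tau$ be a uniform random permutation, and compute $T_n^\tau$ and $S_n^\tau$ from the pairs $(X_i,Y_{\tau(i)})$. We write $\Pr_\tau$ and $E_\tau$ when the data are held fixed. At level $\varepsilon\in(0,1/2)$, the signed test rejects if $\Pr_\tau(|T_n^\tau|\ge|T_n|)\le\varepsilon$. The HHG test rejects if $\Pr_\tau(S_n^\tau\ge S_n)\le\varepsilon$.

Each of the following sample sizes is the least $n_0\ge6$ such that the stated event has probability at least $1-\varepsilon$ for all $n\ge n_0$. It is infinite if no such $n_0$ exists.

- $N_S$: the HHG test rejects.
- $N_T$: the signed test rejects.
- $N_+$ (respectively, $N_-$): the signed test rejects and $T_n>0$ (respectively, $T_n<0$).

Put $N_D=\min(N_+,N_-)$. This is the sample size needed to find a positive or negative association between distances, which is the purpose for which the signed test was designed. Clearly $N_T\le N_D$.

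Below, $c,C$ are positive absolute constants and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. Their values may change from line to line.

## 3 Limits on the saving

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every tie-free law on $\mathbb R\times\mathbb R$,*
$$N_T\ge c_\varepsilon/g^2\qquad\text{and}\qquad N_S\le C_\varepsilon N_T .$$

So, for real variables and at these levels, the sufficient condition $g\ne0$ of SGG is also necessary for consistency. The signed test gains at most a constant factor, even if all the $g_{ij}$ have the same sign.

The reason lies in the permutation distribution. Up to an error of order $1/n$, the statistic $T_n^\tau$ is the sample covariance between two scores, which measure how central an observation is among the $X$'s and among the $Y$'s. On a line these scores cannot be nearly constant, so the critical value has order $n^{-1/2}$. On a circle they can be, and the critical value falls to order $1/n$. Lemma 5 shows that the permutation fluctuations cannot be of smaller order in any space. This leads to the following bound.

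**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every tie-free law on a product of two separable metric spaces,*
$$N_S\le C_\varepsilon\,(N_D\log N_D)^2 .$$

## 4 Examples with a large saving

In both examples $Y=(\cos\Theta,\sin\Theta)$, and $(X,\Theta)$ has density
$$1+f(x)\cos\theta \tag{1}$$
with respect to the product of a law $\mu$ and the uniform law on $[0,2\pi)$. Here $|f|\le1$ and $\int f\,d\mu=0$. Thus $X$ has law $\mu$ and $Y$ is uniform on the circle.

**Example 1.** Let $L$ be a positive integer. Let $\mu$ have density $1/3$ on $[0,1]\cup[10,11]$ and density $(1+\cos2\pi Lx)/12$ on $[-12,-8]$. Put
$$f(x)=\sin(4\pi Lx)\,\mathbb I(0\le x\le1)\ \pm\ \cos(2\pi Lx)\,\mathbb I(10\le x\le11).$$
Choose the sign that gives the larger $|g|$, and call the law $P_L$. The correlations in individual tables are typically of order $1/L$. The oscillations on the three intervals resonate, so these correlations do not cancel in the average.

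**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. For all large $L$, the tie-free law $P_L$ on $\mathbb R\times\mathbb R^2$ satisfies*
$$N_D\le C_\varepsilon L,\qquad N_S\ge c_\varepsilon L^2/\log L .$$
*Moreover, if $n_L\to\infty$ and $n_L=o(L^2/\log L)$, the power of the HHG test based on $n_L$ observations tends to its level.*

Hence the exponent in Theorem 2 is optimal. By adding zero coordinates and interchanging $X$ and $Y$, it is optimal in $\mathbb R^p\times\mathbb R^q$ for every $(p,q)\ne(1,1)$.

**Example 2.** Let $\zeta$ be a fair sign and $\xi$ an independent uniform variable on $[0,1]$. An independent fair coin decides whether
$$X=(\delta\zeta,\xi)\quad\text{(first kind)}\qquad\text{or}\qquad X=(10\zeta,\delta^2\xi)\quad\text{(second kind)}.$$
Put $f=\zeta$ for the first kind and $f=0$ for the second, and call the law $Q_\delta$. For small $\delta$, the sign of a point of the first kind hardly affects its rank as seen from other points. When that point is the centre, however, its sign decides which of the two distant clusters is nearer.

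**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. The tie-free laws $Q_\delta$ on $\mathbb R^2\times\mathbb R^2$ satisfy $N_T\le C_\varepsilon$ for all small $\delta>0$, whereas $N_S\to\infty$ as $\delta\to0$.*

Thus $N_D$ cannot be replaced by $N_T$ in Theorem 2, whatever function is put on the right-hand side.

## 5 Concluding remarks

Agreement of signs among the tables is not by itself enough for a large saving. In both examples, the saving comes from cancellation of the leading term in the permutation distribution. Example 2 also shows that a significant value of $|T_n|$ need not indicate a direction of association: there $g\to0$, and the test rejects because $T_n$ is unusually variable.

We have not estimated $\varepsilon_0$, so Theorems 1 and 2 are not claimed at a particular level such as 5%. The logarithmic gap between Theorems 2 and 3 remains open, as does the case of tied distances.

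## Appendix. Proofs and mathematical details

Put $m=n-2$. Let $U_{ij}$ be the probability, under the law of $X$, of the closed ball with centre $X_i$ and radius $d^X_{ij}$. Given $Z_i$, the $U_{ij}$, $j\neq i$, are independent and uniform on $(0,1)$. Define $V_{ij}$ in the same way for $Y$. Let
$$\kappa(u,v)=\frac{\mathbb I(v\le u)-u}{\sqrt{u(1-u)}},\qquad \psi(v)=\int_0^1\kappa(u,v)\,du=\arcsin(1-2v),$$
with $\kappa=0$ for $u\in\{0,1\}$. Note that $\int|\kappa(u,v)|\,du\le\pi$. Put
$$a_{ijk}=\kappa(U_{ij},U_{ik}),\qquad b_{ijk}=\kappa(V_{ij},V_{ik}),\qquad h(z)=E(a_{123}b_{123}\mid Z_3=z).$$
Then $g_{12}=E(a_{123}b_{123}\mid Z_1,Z_2)$ and $Eh(Z_3)=g$. Since $\int\kappa(u,v)^2du=-1-\log\{v(1-v)\}$, the bound $|ab|\le(a^2+b^2)/2$ and Jensen's inequality give
$$Ee^{|h(Z_3)|/2}\le\pi. \tag{2}$$
Finally, put $w=\min(U_{12},1-U_{12},V_{12},1-V_{12})$. It has density at most 4, also conditionally on $Z_1$.

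**Lemma 1.** *Every tie-free law has the following properties.*

*(a) For $t\ge2$ and $0<\gamma\le1$,*
$$E\{(T_{12}-g_{12})^2\,\mathbb I(w\le\gamma)\}\le Ct^4\big(\gamma/n+\sqrt{S/n}\big)+C/(t^2n).$$

*(b) $T_n=n^{-1}\sum_kh(Z_k)+R_n$, where*
$$\|R_n\|_{4/3}\le C(n^{-1}+\sqrt S),\qquad E|R_n|\le C(n^{-1}+S^{1/3}n^{-1/2}).$$

*(c) $|ET_n|\le C\sqrt S+nS$.*

*(d) $N_S\le C_\varepsilon/S$.*

*Proof:* Put $\eta=(mw)^{-1/2}$. Let $\bar a,\bar b,M$ be the averages over $k\ge3$ of $a_{12k}$, $b_{12k}$ and their product. Then
$$T_{12}=(M-\bar a\bar b)\rho,\qquad \rho=\rho_X\rho_Y,\qquad \rho_X=\sqrt{\frac{u(1-u)}{\hat u(1-\hat u)}} .$$
Here $u=U_{12}$, $\hat u$ is the corresponding sample proportion, and $\rho_X=0$ if $\hat u\in\{0,1\}$. The factor $\rho_Y$ is defined similarly.

Condition on $Z_1,Z_2$, and let $u_0=\min(u,1-u)$. We always have $\rho_X\le\sqrt{2mu_0}$. When $|\hat u-u|\le u_0/2$, we have $|\rho_X-1|\le C|\hat u-u|/u_0$, and this event fails with probability at most $2e^{-mu_0/12}$. Binomial moment bounds therefore give $\|\rho_X-1\|_8\le C\min(1,\eta)$.

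Also,
$$a_{123}^2=1+\frac{1-2u}{\sqrt{u(1-u)}}\,a_{123}, \tag{3}$$
where the coefficient is at most $w^{-1/2}$ in absolute value. So the conditional mean of $a_{123}^2b_{123}^2$ is within $|g_{12}|/w$ of 1, and that of $a_{123}^4$ is at most $1+1/w$. In conditional norms, we obtain
$$\|\rho-1\|_4\le C\min(1,\eta),\qquad \|M-g_{12}\|_2^2\le\frac1m+|g_{12}|\eta^2,\qquad \|\bar a\bar b\|_2^2\le\frac{3+\eta^2}{m^2}. \tag{4}$$
The bound on the density of $w$ gives, unconditionally,
$$\|\eta\|_{3/2}\le Cn^{-1/2},\qquad E\eta^3\mathbb I(\eta\le1)\le C/n,\qquad E\eta^4\mathbb I(\eta\le t)\le Ct^2/n. \tag{5}$$

(a) We have $|T_{12}-g_{12}|\le2$ and $\Pr(\eta>t)\le4/(t^2m)$. By (4), (5) and Markov's inequality, $\Pr(\eta\le t,\rho>t)\le C/(t^2n)$. If $\eta,\rho\le t$, then
$$|T_{12}-g_{12}|\le t|M-g_{12}|+t|\bar a\bar b|+|g_{12}|\,|\rho-1| .$$
The right side has conditional mean square at most $Ct^4/m+Ct^2|g_{12}|\eta^2$. It remains to use $E|g_{12}|\eta^2\mathbb I(\eta\le t)\le Ct\sqrt{S/n}$.

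(b) Given $Z_i$, the number of tables with centre $i$ and $\eta>1$ is binomial with bounded mean. These tables contribute $O(1/n)$ to $T_n$ in $L^2$.

For $\eta\le1$, Hölder's inequality and (4) bound the conditional $L^{4/3}$ norm of $T_{12}-M=M(\rho-1)-\bar a\bar b\rho$ by
$$C\big(\eta m^{-1/2}+\eta|g_{12}|+\eta^2|g_{12}|^{1/2}\big).$$
On $\{\eta\le1\}$, this bound has $L^{4/3}$ norm at most
$$C(n^{-1}+\sqrt S+S^{1/4}n^{-1/2})\le C(n^{-1}+\sqrt S),$$
by (5). Its $L^1$ norm is at most $C(n^{-1}+S^{1/3}n^{-1/2})$, because $\eta^2|g_{12}|^{1/2}\le\eta|g_{12}|+\eta^3$ and $\|g_{12}\|_3\le S^{1/3}$.

We are left with the $U$-statistic with kernel $a_{123}b_{123}\mathbb I(\eta\le1)$. This kernel has second moment at most $1+C\sqrt{nS}$. In Hoeffding's (1948) decomposition, the terms of order two and three thus have $L^2$ norm at most $C(n^{-1}+\sqrt{S/n})$. The centred linear terms from the first two arguments have norm at most $\sqrt{S/n}$ each.

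The rest is $n^{-1}\sum_kh_n(Z_k)$, where $h_n$ is the conditional mean of the kernel given its third argument. We have $\|h-h_n\|_1\le\Pr(\eta>1)\le C/n$. By Minkowski's inequality,
$$\|h-h_n\|_2\le E\{(1+1/w)^{1/2}\mathbb I(w<1/m)\}\le Cn^{-1/2}.$$
So replacing $h_n$ by $h$ costs $O(1/n)$ in $L^2$.

(c) Given $Z_1,Z_2$, the law of the $m$ pairs of indicators has density $\Lambda=\prod_k(1+g_{12}a_{12k}b_{12k})$ with respect to the law having the same margins and independent indicators. Under the latter law, $T_{12}$ has mean 0 and variance at most $1/(m-1)$, and $\Lambda$ has variance $(1+g_{12}^2)^m-1$. Hence $|E(T_{12}\mid Z_1,Z_2)|\le C|g_{12}|$ when $mg_{12}^2\le1$. The opposite event has probability at most $mS$.

(d) Since $E_\tau S_n^\tau\le1/(m-1)$, the HHG test rejects whenever $S_n\ge1/\{\varepsilon(m-1)\}$. The statistic $\operatorname{avg}g_{ij}^2$ has mean $S$ and variance at most $CS/n$. By (a), $\operatorname{avg}(T_{ij}-g_{ij})^2$ has mean at most $C(n^{-1}+\sqrt{S/n})$. If $nS\ge C_\varepsilon$, it follows that $S_n\ge S/4\ge1/\{\varepsilon(m-1)\}$ with probability at least $1-\varepsilon$. □

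We now turn to the permutation distribution. Let $\hat U_{ij}=m^{-1}\sum_{k\ne i,j}\mathbb I(d^X_{ik}\le d^X_{ij})$, and define
$$A_{ijk}=\kappa(\hat U_{ij},\hat U_{ik}),\quad \hat\psi_{ik}=\operatorname{avg}_jA_{ijk},\quad \hat\chi_{jk}=\operatorname{avg}_iA_{ijk},\quad \hat\alpha_k=\operatorname{avg}_i\hat\psi_{ik}.$$
Let $B,\hat\psi',\hat\chi',\hat\beta$ be their analogues for $Y$. The numbers $\hat\alpha_k$ and $\hat\beta_k$ are the centrality scores of Section 3. For arrays, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are defined by averaging over distinct indices. We have $\sum_kA_{ijk}=0$, $\sum_k\hat\alpha_k=0$, $\|\hat\alpha\|\le\|A\|\le1$ and
$$T_n^\tau=\operatorname{avg}A_{ijk}B_{\tau(i)\tau(j)\tau(k)} .$$

The joint law of $A_{123}$ and $a_{123}$ does not depend on $P$. Their difference tends to zero in probability, and $EA_{123}^2\le1=Ea_{123}^2$, so it tends to zero in $L^2$. Comparing monotone sums with integrals gives, when $\hat U_{ik}=r/m$,
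$$|\hat\psi_{ik}-\psi(\hat U_{ik})|\le C\{m(1+\min(r,m-r))\}^{-1/2}. \tag{6}$$
This error is uniformly $O(n^{-1/2})$ and has mean $O(1/n)$. In particular, $\hat\psi$ and $\hat\alpha$ are uniformly bounded. Since $|\psi(\hat u)-\psi(u)|\le C|\hat u-u|/\sqrt{u(1-u)}$, we also have
$$E\{\hat\psi_{ik}-\psi(U_{ik})\}^2\le C/n. \tag{7}$$

We use the theorem of Bolthausen (1984) in the following form. If $(d_{kl})$ has zero row and column sums and $\sigma^2=\sum d_{kl}^2/(n-1)>0$, then
$$\sup_x\Big|\Pr\nolimits_\tau\Big(\sum_kd_{k\tau(k)}\le\sigma x\Big)-\Phi(x)\Big|\le C\max|d_{kl}|/\sigma. \tag{8}$$

In Lemmas 2–5, all error terms are uniform in $P$.

**Lemma 2.** *Let $v_n=n\|\hat\alpha\|^2\|\hat\beta\|^2$ and $W_0=\sum_k\hat\alpha_k\hat\beta_{\tau(k)}$. Then $E_\tau W_0^2=nv_n/(n-1)$ and $E_\tau(nT_n^\tau-W_0)^2\le C$.*

*Proof:* The first formula is standard. For the second, we use the classical expansion of permutation moments by the pattern of coincidences among the indices (Daniels, 1944). In a product of sums, a pattern with $r$ distinct indices contributes $n(n-1)\cdots(n-r+1)$ times an $X$-average times a $Y$-average, both taken over distinct values.

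In $E_\tau(nT_n^\tau)^2$, a pattern has weight $n^{r-4}\{1+O(1/n)\}$. Its averages are bounded by 1, by the Cauchy–Schwarz inequality. So patterns with $r\le4$ contribute $O(1)$.

If the last index of one factor is unshared, summing over it and using $\sum_kA_{ijk}=\sum_kB_{ijk}=0$ shows that both averages are $O(1/n)$. This covers every pattern with $r\ge5$, except the one in which just the two last indices coincide. Its averages are $\|\hat\alpha\|^2+O(1/n)$ and $\|\hat\beta\|^2+O(1/n)$. Thus $E_\tau(nT_n^\tau)^2=v_n+O(1)$.

For vectors $\phi,\phi'$ with zero sums, the same expansion gives
$$E_\tau\Big\{T_n^\tau\sum_l\phi_l\phi'_{\tau(l)}\Big\}=\Big(1+\frac1{n-3}\Big)\langle\hat\alpha,\phi\rangle\langle\hat\beta,\phi'\rangle. \tag{9}$$
The two terms come from $l=k$ and $l\notin\{i,j,k\}$. Hence $E_\tau(nT_n^\tau W_0)=v_n+O(1)$, and the lemma follows. □

Write a superscript $s$ for the symmetrization of a two-index array, and put $\nu=\pi^2/4-2=0.4674\ldots$.

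**Lemma 3.** *We have*
$$\|\hat\psi^s\|^2\ge\nu/2-o(1),\qquad \operatorname{avg}\{\hat\chi^s_{jk}-(\hat\alpha_j+\hat\alpha_k)/2\}^2\le1/2-\nu+o(1).$$
*The same bounds, with expectations and without $o(1)$, hold for $\psi(U_{ik})$, $\chi_{jk}=E(a_{ijk}\mid X_j,X_k)$ and $\alpha_k=E\{\psi(U_{ik})\mid X_k\}$.*

*Proof:* The substitution $u=\sin^2\theta$ gives $\int\psi^2=\nu$ and $\iint\kappa(u,v)\kappa(v,u)=-\nu$. Since $\iint\kappa^2=1$ and $\int\kappa(u,v)\,dv=0$,
$$\iint\Big\{\frac{\kappa(u,v)+\kappa(v,u)-\psi(u)-\psi(v)}2\Big\}^2du\,dv=\frac{1-\nu}2-\frac\nu2=\frac12-\nu .$$
Averaging over the centre $i$ and applying Jensen's inequality proves the second bound. For its sample version, use also $A_{123}-a_{123}\to0$ in $L^2$ and (7).

For the first bound, we use a fact known from mathematical competitions. In a matrix with distinct entries, mark the $r$ smallest entries of each row and the $t$ smallest of each column. Then at least $rt$ entries are marked twice.

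This is clear if $rt=0$ or if no entry is marked exactly once. Otherwise take the smallest entry marked exactly once, say in its row. The $t$ entries marked in its column are smaller, so they are marked twice. Deleting this column and applying induction with $(r-1,t)$ proves the fact.

Apply it to the distance matrix, with ties broken arbitrarily. No row or column contains a tie. The row rank and the column rank of a uniformly chosen entry are then positively quadrant dependent, so decreasing functions of them have nonnegative covariance (Lehmann, 1966). The column rank of $(i,k)$ is the row rank of $(k,i)$. By (6), $\operatorname{avg}\hat\psi_{ik}\hat\psi_{ki}\ge-o(1)$, while $\|\hat\psi\|^2\to\nu$. This proves the sample bound. Taking expectations and limits gives the population bound. □

**Lemma 4.** *For $n\ge C$, we have $\Pr(\operatorname{avg}|\hat\alpha_k|\ge c/\sqrt n)\ge3/4$.*

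*Proof:* We have $\psi'(U_{ik})(\hat U_{ik}-U_{ik})=-\operatorname{avg}_la_{ikl}$. By the delta method and (6), with uniform integrability supplied by (7),
$$\hat\psi_{ik}=\psi(U_{ik})-\operatorname{avg}_la_{ikl}+o(n^{-1/2})\quad\text{in }L^1 .$$
The law of the error does not depend on $P$. Average over $i$, and apply Hoeffding's decomposition given $X_k$. This yields, in $L^1$,
$$\hat\alpha_k=\alpha_k+\operatorname{avg}_l\Delta_{lk}+o(n^{-1/2}),\qquad \Delta_{lk}=\psi(U_{lk})-\alpha_k-\chi_{kl}.$$
Given $X_k$, the $\Delta_{lk}$ are independent, identically distributed and centred. Also $E|\Delta_{lk}|^3\le C$, since $\iint|\kappa|^3<\infty$.

Symmetrizing $\Delta$ and applying Lemma 3 gives
$$\|\Delta_{lk}\|_2+\sqrt2\,\|\alpha_k\|_2\ge\sqrt{\nu/2}-\sqrt{1/2-\nu}>0.3 .$$
So $D(X_k)=\alpha_k^2+E(\Delta_{lk}^2\mid X_k)$ satisfies $ED\ge0.03$ and $ED^{3/2}\le C$. There is therefore a set $\mathcal G$ of probability at least $c$ on which $D\ge0.02$ and $E(|\Delta_{lk}|^3\mid X_k)\le C$.

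On $\mathcal G$, use Chebyshev's inequality if $\alpha_k^2\ge0.01$, and the Berry–Esseen theorem otherwise. For fixed $t>0$, we get
$$\Pr(X_k\in\mathcal G,\ |\hat\alpha_k|\le t/\sqrt n)\le Ct+o(1).$$
Choose $t$ small. The law of large numbers and Markov's inequality show that, with probability at least $3/4$, a fixed positive fraction of the $|\hat\alpha_k|$ exceed $t/\sqrt n$. □

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for every tie-free law and $n\ge C$,*
$$\Pr(|nT_n^\tau|\ge c_0)\ge c_0,$$
*where the probability is over both the data and $\tau$.*

*Proof:* With probability at least $1/2$, the event in Lemma 4 holds for both $\hat\alpha$ and $\hat\beta$. Fix such data. If $v_n$ exceeds a large absolute constant, Lemma 2 and (8) give $\Pr_\tau(|nT_n^\tau|\ge1)\ge1/4$.

Otherwise $E_\tau(nT_n^\tau)^2\le C$. It then suffices to find $W$ with $E_\tau W^4\le C$ and $E_\tau(nT_n^\tau W)\ge c$. Indeed, Hölder's inequality then gives
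$$c\le Ct+C\Pr\nolimits_\tau(|nT_n^\tau|\ge t)^{1/4}\qquad\text{for all }t>0.$$

We take $W$ to be one of
$$n^{-1/2}\sum_k\phi_k\phi'_{\tau(k)},\qquad n^{-1}\sum_{i\ne k}\phi_{ik}\phi'_{\tau(i)\tau(k)},$$
where the arrays, of order $d=1$ or $2$, are uniformly bounded and sum to zero in each index.

Such a $W$ has a bounded fourth moment. To see this, take a pattern with $r$ distinct indices, of which $r_1$ occur only once. Then $r\le2d+r_1/2$. Summing over a once-occurring index yields boundedly many patterns, each with $r-1$ indices and at least $r_1-2$ once-occurring indices. By induction, both averages are $O(n^{-r_1/2})$. So the pattern contributes $O(n^{r-2d-r_1})=O(1)$.

*Case 1: $\max(\|\hat\alpha\|^2,\|\hat\beta\|^2)>0.1$.* Let $\phi,\phi'$ be the centred vectors of signs of $\hat\alpha,\hat\beta$. By (9),
$$E_\tau(nT_n^\tau W)\ge\sqrt n\,\operatorname{avg}|\hat\alpha_k|\operatorname{avg}|\hat\beta_k|\ge c .$$
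Here one average is at least $c$ because the scores are bounded, and the other is at least $c/\sqrt n$.

*Case 2: both squared norms are at most $0.1$.* Put
$$\phi_{ik}=\hat\psi^s_{ik}-\frac{n-1}{2(n-2)}(\hat\alpha_i+\hat\alpha_k),$$
and define $\phi'$ similarly. This is the orthogonal projection of $\hat\psi$ on the symmetric arrays with zero row sums. For large $n$, Lemma 3 gives
$$\|\phi\|^2=\|\hat\psi^s\|^2-\tfrac12\|\hat\alpha\|^2+o(1)\ge0.18,\qquad |\langle\hat\chi,\phi\rangle|\le0.2\|\phi\|,$$
and likewise for $\phi'$.

Expand $E_\tau(nT_n^\tau W)$. A pattern with $3+e$ distinct indices, $e=1,2$, has weight $O(n^e)$ and two averages of size $O(n^{-e})$. It is therefore negligible. The six patterns with three indices give
$$E_\tau(nT_n^\tau W)=2\|\phi\|^2\|\phi'\|^2+2\langle\hat\chi,\phi\rangle\langle\hat\chi',\phi'\rangle+O(1/n).$$
This is at least $2(0.18)(0.14)-O(1/n)$. □

The last lemma identifies sequences of alternatives against which the HHG test has no power.

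**Lemma 6.** *Consider a sequence of tie-free laws and sample sizes with $n\to\infty$ and $nS\to0$. Suppose that all the laws are realized as functions of one random element $\omega\in\Omega$. Suppose also that, for independent copies $\omega_1,\omega_2,\omega_3$, the indicators $\mathbb I(d^X_{13}\le d^X_{12})$ and $\mathbb I(d^Y_{13}\le d^Y_{12})$ converge in probability. Then $a_{123}$ and $b_{123}$ have $L^2$ limits $a^*$ and $b^*$.*

*Let $G_1\in L^2(\Omega^2)$ and $G_0\in L^2(\Omega^4)$ be centred Gaussian elements with the covariances of*
$$a^*(\cdot,\cdot,\omega)\,b^*(\cdot,\cdot,\omega)\qquad\text{and}\qquad a^*(\cdot,\cdot,\omega)\otimes b^*(\cdot,\cdot,\omega'),$$
*where $\omega'$ is an independent copy of $\omega$. If $\|G_1\|$ and $\|G_0\|$ have the same law, the power of the HHG test tends to its level.*

*Proof:* The variables $U_{12},V_{12}$ are conditional means of the indicators, so they converge in probability to uniform limits. Hence $a_{123},b_{123}$ converge in probability. Their second moments and those of their limits equal 1, so they converge in $L^2$. Since $S\to0$, we have $E(a^*b^*\mid\omega_1,\omega_2)=0$. Then (3) gives $E(a^{*2}b^{*2}\mid\omega_1,\omega_2)=1$.

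*The observed statistic.* We claim that
$$\sqrt m\,T_{12}-m^{-1/2}\sum_{k\ge3}(a^*b^*)(\omega_1,\omega_2,\omega_k)\to0\quad\text{in }L^2. \tag{10}$$
On $\{w\le\gamma\}$, Lemma 1(a) bounds the upper limit of the mean square by $Ct^4\gamma+C/t^2$. This can be made arbitrarily small by choosing $t$ and then $\gamma$.

On $\{w>\gamma\}$, the variables $a_{12k},b_{12k}$ are bounded. By (4) and Hölder's inequality, the conditional $L^2$ norm of $T_{12}-M$ is at most $C_\gamma(|g_{12}|n^{-1/2}+n^{-1})$. Replacing $ab$ by $a^*b^*$ in $\sqrt m\,M$ costs $mS+o(1)$ in mean square, by dominated convergence. This proves (10).

Approximate $a^*b^*$ in $L^2$ by a finite sum $\sum_re_r(\omega_1,\omega_2)e'_r(\omega_3)$ of bounded functions, with each $e'_r$ centred. By (10), the resulting $L^2$ error in $\sqrt{mS_n}$ is at most the approximation error plus $o(1)$. For a finite sum, the statistic is, up to $o_P(1)$, a quadratic form in the variables $n^{-1/2}\sum_ke'_r(\omega_k)$. Its coefficients converge to $Ee_re_{r'}$. The central limit theorem and refinement of the approximation show that $mS_n$ converges in law to $\|G_1\|^2$.

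*The permuted statistic.* For any two arrays $\tilde A,\tilde B$ that sum to zero in the last index,
$$E_\tau\operatorname{avg}_{i,j}\Big(m^{-1/2}\sum_k\tilde A_{ijk}\tilde B_{\tau(i)\tau(j)\tau(k)}\Big)^2=\frac m{m-1}\|\tilde A\|^2\|\tilde B\|^2 .$$
Since $A_{123}\to a^*$ and $B_{123}\to b^*$ in $L^2$, we may replace $A$ and $B$ by recentred finite sums $\sum e_re'_r$ and $\sum \tilde e_t\tilde e'_t$ as above. The error in $\sqrt{mS_n^\tau}$ is arbitrarily small in probability.

After this replacement, $mS_n^\tau$ is, up to $o_P(1)$, a quadratic form in the permutation-centred sums $n^{-1/2}\sum_ke'_r(\omega_k)\tilde e'_t(\omega_{\tau(k)})$. Its coefficients have permutation variance $O(1/n)$ and converge to $Ee_re_{r'}\,E\tilde e_t\tilde e_{t'}$. By (8) and the Cramér–Wold device, the sums are conditionally asymptotically normal with covariances $Ee'_re'_{r'}\,E\tilde e'_t\tilde e'_{t'}$.

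So the conditional law of $mS_n^\tau$ converges in probability to that of $\|G_0\|^2$. This is a weighted sum of chi-square variables with mean 1, and its law is continuous. Under the hypothesis of the lemma, the $p$-value is therefore asymptotically uniform. □

**Proof of Theorem 1:** Label the observations so that $X_1<\dots<X_n$. Take $k\le\gamma n$ and $k'>(1-\gamma)n$. From any other centre $i$, the farther of $X_k,X_{k'}$ has $\hat U\ge1-2\gamma-O(1/n)$. The nearer has $\hat U\ge\min(i,n-i)/n-\gamma-O(1/n)$. By (6),
$$\hat\alpha_k+\hat\alpha_{k'}\le\psi(1-2\gamma)+\int_0^1\psi\big((\min(t,1-t)-\gamma)_+\big)\,dt+o(1).$$
At $\gamma=0$, the first two terms on the right add up to $-1$. So, for a small fixed $\gamma$ and large $n$, all such pairs satisfy $\hat\alpha_k+\hat\alpha_{k'}\le-1/2$. Hence $\|\hat\alpha\|\ge c$. The same holds for $\hat\beta$, and $v_n\ge cn$.

By Lemma 2 and (8), the permutation law of $nT_n^\tau/\sqrt{v_n}$ tends to the standard normal law, uniformly in the data. Put $z=\Phi^{-1}(1-\varepsilon)$. For $n\ge n_\varepsilon$, rejection requires $|T_n|\ge cz/\sqrt n$.

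On the other hand, Lemma 1(b) and (2) give $E|T_n|\le|g|+C/\sqrt n$. If $n\ge n_\varepsilon$ and $ng^2\le1$, the power is thus at most $C/z$, which is below $1/2$ when $\varepsilon_0$ is small. It follows that $\max(N_T,n_\varepsilon)\ge1/g^2$, which gives the first assertion. The second follows from Lemma 1(d) and $S\ge g^2$. □

**Proof of Theorem 2:** We may assume that $N_D<\infty$. We treat $N_D=N_+$; the other case is the same with $-T_n$ in place of $T_n$. Let $n$ be the larger of $N_D$ and a large absolute constant. By Lemma 1(d), it suffices to rule out
$$\sqrt S\le c_1/(n\log n)$$
for a small absolute constant $c_1$. Suppose that this holds, and let $\sigma^2=\operatorname{var}h(Z_1)$.

*Case 1: $n\sigma^2\le1$.* Lemma 1(b) gives $\|nT_n\|_{4/3}\le C$. Since $\Pr(T_n\le0)\le\varepsilon$, the negative part of $nT_n$ has mean at most $C\varepsilon^{1/4}$.

The probability that the test rejects while $|T_n^\tau|\ge|T_n|$ is at most $\varepsilon$. So Lemma 5 gives $\Pr(nT_n\ge c_0)\ge c_0-2\varepsilon$. Hence
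$$E(nT_n)\ge c_0(c_0-2\varepsilon)-C\varepsilon^{1/4}\ge c_0^2/2$$
when $\varepsilon_0$ is small. But Lemma 1(c) gives $E(nT_n)\le Cc_1$, a contradiction for small $c_1$.

*Case 2: $n\sigma^2>1$.* Put $n'=\lceil Kn\log^2n\rceil$ for a large absolute constant $K$, and let
$$t=\sigma/\sqrt{n'}\ge1/(\sqrt{2K}\,n\log n).$$
Truncating at $C\log n$ and using (2) gives
$$E|h-g|^3\le C\sigma^2\log n+1/n\le C\sigma^2\log n.$$
The Berry–Esseen error for $n'$ observations is therefore at most $C/\sqrt K$. For large $K$,
$$\Pr\Big(\frac1{n'}\sum_{k\le n'}h(Z_k)\le g-t\Big)\ge\frac18 .$$
By Lemma 1(b), $|g|+E|R_{n'}|\le C(K^{-1/2}+c_1K^{1/2})\,t$. Choosing $K$ large and then $c_1$ small makes this at most $t/32$. Markov's inequality now gives $\Pr(T_{n'}\le0)\ge1/16$. This contradicts $n'\ge N_+$ when $\varepsilon_0<1/16$. □

**Calculations for model (1).** Let $E_0$ denote expectation under the product of the marginals. Write $f_i=f(X_i)$ and $c_i=\cos\Theta_i$ in this paragraph. Then
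$$g_{12}=E_0(f_3a_{123}\mid X_1,X_2)\,E_0(c_3b_{123}\mid Y_1,Y_2).$$
The second factor is at most 1 in absolute value, so
$$S\le E_0\big[\{E_0(f_3a_{123}\mid X_1,X_2)\}^2\big]. \tag{11}$$

Replacing $Y_1$ by $-Y_1$ reverses the order of the distances from $Y_1$, so it changes the sign of $b_{123}$. When $(1+f_1c_1)(1+f_2c_2)$ is expanded in the definition of $h$, the terms without $c_1$ therefore vanish. This gives
$$h(x,\theta)=\lambda h_1(x)\cos\theta+h_2(x)q(\theta), \tag{12}$$
where
$$h_1(x)=E_0\{f_1\psi(U_{13})\mid X_3=x\},\qquad h_2(x)=E_0(f_1f_2a_{123}\mid X_3=x),$$
$$q(\theta)=E_0(c_1c_2b_{123}\mid\Theta_3=\theta),\qquad \lambda=\int_0^1\cos(\pi v)\psi(v)\,dv>0.$$
We have $|q|\le\pi$, $q(\theta+\pi)=q(\theta)$ and $E_0h=0$. Hence
$$g=(\lambda/2)\,E_0\{f_1f_3\psi(U_{13})\}. \tag{13}$$

On the circle, $V_{ik}=V_{ki}$. Given $Y_k$, the variables $\psi(V_{ik})$, $i\ne k$, are thus independent and centred, and (7) gives $E\|\hat\beta\|^2\le C/n$. By Lemma 2, $E(nT_n^\tau)^2\le C$. Markov's inequality yields
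$$\Pr(|T_n|\ge t/n\text{ and the signed test does not reject})\le C/(\varepsilon t^2). \tag{14}$$

**Proof of Theorem 3:** For an interval $I$ with $\mu(I)=u$, we have $|\int_If\,d\mu|\le\min(1/L,u,1-u)$. By (11),
$$S\le C\log L/L^2 .$$

Next we bound $h$. Integration by parts gives $|\int\phi f\,d\mu|\le\mathrm{TV}(\phi)/L$, where TV denotes total variation. As a function of $X_1$, the variable $U_{13}$ is monotone on each side of $X_3$. Hence $|h_1|\le2\pi/L$.

As a function of $X_2$, the variable $a_{123}$ has total variation at most $4/\sqrt{U_{13}(1-U_{13})}$. So
$$|E_0(f_2a_{123}\mid X_1,X_3)|\le\min\Big(\pi,\frac4{L\sqrt{U_{13}(1-U_{13})}}\Big).$$
Bounding the square of the minimum by the product gives $\int h_2^2\,d\mu\le C/L$. By (12), $Eh^2\le C/L$. Lemma 1(b) now shows that
$$E|T_n-g|\le C/\sqrt{Ln}\qquad(n\ge L). \tag{15}$$

To bound $|g|$ from below, subtract the values of (13) for the two choices of sign. Only the terms with one point in $[0,1]$ and one in $[10,11]$ remain. If the centre lies in $[10,11]$, then $U_{13}=(2-x_3)/3$ does not depend on it, and this term is zero.

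If $x_1\in[0,1]$ and $x_3\in[10,11]$, the ball is $[2x_1-x_3,x_3]$, and
$$U_{13}=u_*-\frac{\sin(4\pi Lx_1-2\pi Lx_3)}{24\pi L},\qquad u_*=\frac{x_3-9}3+\frac{x_3-2x_1-8}{12}\in\Big[\frac13,\frac{11}{12}\Big].$$
Expand $\psi$ about $u_*$, and integrate against $\sin(4\pi Lx_1)\cos(2\pi Lx_3)/9$. The term $\psi(u_*)$ contributes $O(L^{-2})$, by integration by parts in both variables. The Taylor remainder is also $O(L^{-2})$.

The periodic mean of $\sin x\cos y\sin(x-y)$ is $1/4$. So the linear term contributes
$$\frac{1+o(1)}{864\pi L}\iint|\psi'(u_*)|\,dx_1dx_3\ \ge\ c/L .$$
Thus the two values of $g$ differ by at least $c/L$, and $|g|\ge c/L$ under $P_L$.

For $n\ge C_\varepsilon L$, (15) gives $|T_n-g|\le|g|/2$ with probability at least $1-\varepsilon/2$. Together with (14), this proves $N_D\le C_\varepsilon L$.

By the Riemann–Lebesgue lemma, $P_L$ converges weakly to a tie-free product law. Skorokhod's representation gives a coupling in which the observations converge almost surely to a pair with independent components. The comparison indicators then converge, and $a^*$ and $b^*$ depend on the first and second components, respectively. So $\|G_1\|$ and $\|G_0\|$ have the same law.

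Lemma 6 now gives the assertion about power, also along subsequences. If $N_S=o(L^2/\log L)$ along a subsequence, taking $n_L=\max(N_S,L)$ would contradict it. □

**Proof of Theorem 4:** Let $\omega$ consist of the kind, $\zeta$, $\xi$ and $\Theta$. Its law does not depend on $\delta$. Squared distances are polynomials in $\delta$, so the comparison indicators converge as $\delta\to0$.

Let $X^\circ$ record the kind, $\xi$ and, for the second kind only, $\zeta$. Since $E(f\mid X^\circ)=0$, it is independent of $\Theta$. If point 2 or point 3 is of the first kind, their distances from point 1 are almost surely different already at $\delta=0$. So $a^*$ depends on $\omega_2,\omega_3$ only through $X_2^\circ,X_3^\circ$. It follows from (11) that $S\to0$, and in the same way $h_2\to0$ in $L^2$.

Take a point of the second kind with parameters $(\zeta,\xi)$, and a centre of the first kind with parameters $(\zeta_1,\xi_1)$. Their squared distance is $100+\xi_1^2-20\delta\zeta\zeta_1+O(\delta^2)$. So $U_{13}$ tends to $u=1/2+(1-\xi)/4$ if $\zeta_1=\zeta$, and to $u+1/4$ otherwise. Since $|\psi'|\ge2$,
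$$|h_1|\to\{\psi(u)-\psi(u+1/4)\}/4\ge1/8$$
at points of the second kind. By (12) and $g^2\le S\to0$, we have $\operatorname{var}h\ge c$ for small $\delta$.

The Berry–Esseen theorem, (2) and Lemma 1(b) now give
$$\Pr(|T_n|\le t/\sqrt n)\le Ct+Cn^{-1/2}+C(n^{-1/2}+S^{1/3})/t .$$
Choose $t$ to be a small multiple of $\varepsilon$. The right side is then at most $\varepsilon/2$ for all small $\delta$ and all $n\ge C_\varepsilon$. By (14), $N_T\le C_\varepsilon$.

It remains to apply Lemma 6. Regard the two random elements that define $G_1$ and $G_0$ as functions of the $X$-parameters of point 1, of $X_2^\circ$, and of $\Theta_1,\Theta_2$. They have the same law, because $X^\circ$ and $\Theta$ are independent.

The two inner products differ only by the weight $1+f(X_1)\cos\Theta_1$. The functions change sign under $\Theta_1\mapsto\Theta_1+\pi$, so the product of any two of them is unchanged, while $\cos\Theta_1$ changes sign. The weight therefore has no effect, and $\|G_1\|$ and $\|G_0\|$ have the same law.

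Along any sequence $\delta\to0$, choose $n\to\infty$ so slowly that $nS\to0$. The power of the HHG test then tends to $\varepsilon<1-\varepsilon$, so $N_S>n$ eventually. □

## References

Baringhaus, L. and Grübel, R. (2026) Efficiency of pattern-based independence test. arXiv:2605.12296.

Bolthausen, E. (1984) An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete*, **66**, 379–386.

Daniels, H. E. (1944) The relation between measures of correlation in the universe of sample permutations. *Biometrika*, **33**, 129–135.

DiCiccio, C. J. and Romano, J. P. (2017) Robust permutation tests for correlation and regression coefficients. *J. Amer. Statist. Assoc.*, **112**, 1211–1220.

Heller, R. and Heller, Y. (2016) Multivariate tests of association based on univariate tests. arXiv:1603.03418.

Heller, R., Heller, Y. and Gorfine, M. (2013) A consistent multivariate test of association based on ranks of distances. *Biometrika*, **100**, 503–510.

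Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022) Minimax optimality of permutation tests. *Ann. Statist.*, **50**, 225–251.

Lehmann, E. L. (1966) Some concepts of dependence. *Ann. Math. Statist.*, **37**, 1137–1153.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020) Ball covariance: a generic measure of dependence in Banach space. *J. Amer. Statist. Assoc.*, **115**, 307–317.

Sarkar, S., Ghosh, A. K. and Goswami, A. A consistent test of independence between two random vectors of arbitrary dimensions. Preprint, Indian Statistical Institute, Kolkata.

Shi, H., Drton, M. and Han, F. (2022) On the power of Chatterjee's rank correlation. *Biometrika*, **109**, 317–333.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007) Measuring and testing dependence by correlation of distances. *Ann. Statist.*, **35**, 2769–2794.
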